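# ON THE DIRECTION OF DIVERGENCE OF ITERATIVE METHODS FOR THE SYMMETRIC LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method based on a regular splitting $M=B+C$ of a symmetric matrix solves the linear complementarity problem from every starting point exactly when the associated quadratic is bounded below on the nonnegative orthant. We ask where the iterates go otherwise. They always converge geometrically, drift to infinity at linear speed, or grow exponentially; the last is impossible if $M$ is copositive. Our main results concern the direction of a drifting sequence. Let $m$ be the number of cells of dimension at least two in the solution set of the homogeneous problem. If the numerical range of $B-C$ lies in a sector about the positive axis of half-angle less than $\pi/m$, every drifting sequence approaches a half-line geometrically. For every $m\ge4$ this constant is best possible: beyond it, the iterates can spiral outward around a closed polygon of directions. An angle exponentially small in the order of $M$ can suffice for this. For a class of copositive matrices whose zeros form a polygon, we characterize spiraling completely. On Horn's $5\times5$ matrix, the point SOR method in the natural order spirals for some constant vector if and only if $\omega>1$. For each $\omega\in(0,2)$, it spirals on some copositive matrix.

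AMS Subject Classifications: 90C20, 90C33

Key Words: Divergence, matrix splitting, linear complementarity problem, copositive matrix, cyclic monotonicity.

## SIGNIFICANCE AND EXPLANATION

Solvers for convex problems commonly recognize unboundedness by waiting for the steps, or the directions of the iterates, to settle down. We show that for a nonconvex quadratic program they may never do so, even under the Gauss–Seidel method. For iterates escaping at linear speed, we determine how much asymmetry in the method can be tolerated before this happens.

## 1. INTRODUCTION

Let $M$ be a symmetric $n\times n$ matrix and let $q\in R^n$. The linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with
$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0 .$$
Its solutions are the stationary points of $f(x)=q^Tx+\frac12x^TMx$ on the nonnegative orthant.

Throughout, $(B,C)$ is a *regular Q-splitting* of $M$. This means that $M=B+C$, that LCP$(p,B)$ is solvable for all $p$, and that
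$$S=B-C=2B-M$$
is positive definite, though not necessarily symmetric. We also fix a diagonal matrix $E$ with $0\le E_{jj}<1$. A *run* is a sequence $\{x^k\}$ with $x^0\ge0$ such that the vectors
$$w^k=q+Cx^k+Bx^{k+1},\qquad x^{k+1}-Ex^k$$
are nonnegative and orthogonal for each $k$. This is the scheme of Pang (Ref. 1). It includes the projected Jacobi and SOR methods in their usual parameter ranges.

Pang proved that for nondegenerate $M$, all runs converge to solutions if and only if $f$ is bounded below on the orthant. He gave a companion result for semi-definite $M$. Luo and Tseng (Refs. 2 and 3), with $E=0$, obtained geometric convergence for every symmetric $M$ when $f$ is bounded below; see also Ref. 4.

As recalled in Ref. 1, a theorem of Eaves (Ref. 5) says that $f$ is unbounded below if and only if there is a vector $z\ge0$ with
$$z^TMz<0,\qquad\text{or}\qquad z^TMz=0\ \text{ and }\ q^Tz<0 . \tag{1}$$
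It is natural to expect that a divergent run singles out such a vector by escaping in its direction. This paper asks whether it does.

For linear equations and convex problems there are several positive results. Dax (Ref. 6) treats stationary iterations for inconsistent linear systems. Kohlberg (Ref. 7) shows that nonexpansive piecewise linear maps have invariant half-lines. Limits of steps or of normalized iterates are used to detect infeasibility in Refs. 8–10. These results rest on linearity or nonexpansiveness, and neither is available when $M$ is indefinite. We know of no earlier study of the question in that case.

The answer depends on the asymmetry of $B$. Section 2 classifies runs by their growth. Section 3 shows that a run escaping at linear speed approaches a half-line when the angle of $S$ is less than $\pi/m$, where $m$ depends only on $M$. Section 4 characterizes the failure of a limiting direction for a class of copositive matrices. Section 5 deduces that $\pi/m$ is sharp for all $m\ge4$, and Section 6 treats the point SOR method. We do not study the direction of exponentially growing runs. Their iterates eventually satisfy the first alternative in (1) themselves, and they cannot occur for copositive $M$.

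We use the following notation. The solution set of LCP$(0,M)$ is denoted by $Z$. If $M$ is copositive, $Z$ consists of all $z\ge0$ with $z^TMz=0$. For $z\in Z$, put
$$\alpha(z)=\{j:z_j>0\}\ \subseteq\ \beta(z)=\{j:(Mz)_j=0\}.$$
For index sets $\alpha\subseteq\beta$, put
$$W(\alpha,\beta)=\{v:\ v_j=0\text{ for }j\notin\alpha,\ \ (Mv)_\beta=0\}.$$
For $v,v'\in W(\alpha,\beta)$ we have $v^TMv'=0$, and therefore
$$v^TBv'=\tfrac12v^TSv' . \tag{2}$$
We write $\Delta^k=x^{k+1}-x^k$. Norms are Euclidean, and *geometric* convergence means an error $O(\rho^k)$ for some $\rho<1$.

## 2. THREE KINDS OF BEHAVIOR

**Theorem 2.1.** Every run satisfies exactly one of the following statements.

(I) It converges geometrically to a solution of LCP$(q,M)$.

(II) The sequences $\Delta^k$, $(x^k)^TMx^k$ and $\operatorname{dist}(x^k,Z)$ are bounded, and $q^Tx^k\le-ck$ for some $c>0$ and all large $k$.

(III) For some $\tau>1$ and all large $k$, $(x^k)^TMx^k\le-\tau^k$.

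In case (II) we say that the run *drifts*. Then $\|x^k\|$ is of exact order $k$, and every accumulation point of $x^k/\|x^k\|$ lies in $Z$ and satisfies (1). If $M$ is copositive, every divergent run drifts.

**Theorem 2.2.** For a drifting run, the following statements are equivalent.

(a) $x^k/\|x^k\|$ converges.

(b) $\Delta^k$ converges.

(c) There are $\hat x$ and $d\in Z\setminus\{0\}$ such that $x^k-kd\to\hat x$ geometrically.

In this case, with $\alpha=\alpha(d)$, $\beta=\beta(d)$ and $\hat w=q+Bd+M\hat x$, we have
$$\hat w_\alpha=0,\qquad \hat x_j=0\ \ (j\notin\beta),\qquad \hat x_j\ge0,\ \ \hat w_j\ge0,\ \ \hat x_j\hat w_j=0\ \ (j\in\beta\setminus\alpha). \tag{3}$$

When (c) holds, we say that the run *follows a half-line*.

The second theorem will follow from the first, applied to a reduced problem. For this purpose we prove Theorem 2.1 for more general sequences. Let $J$ be an index set, let $\|e^k\|=O(\rho^k)$ with $0<\rho<1$, and put
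$$w^k=q+e^k+Mx^k+B\Delta^k,\qquad u^k=x^k+(I-E)^{-1}\Delta^k .$$
We assume that
$$x_j^k,\,u_j^k,\,w_j^k\ge0\ \text{ and }\ u_j^kw_j^k=0\quad(j\in J),\qquad w_j^k=0\quad(j\notin J). \tag{4}$$
A run is the case $J=\{1,\dots,n\}$, $e^k=0$. In general, the LCP in Theorem 2.1, and the one defining $Z$, are understood as mixed problems whose variables outside $J$ are free.

For $\alpha$ containing the complement of $J$, let $P_\alpha(p)$ be the polyhedron of vectors $u$ such that
$$(p+Mu)_\alpha=0,\qquad u_{\alpha\cap J}\ge0,\qquad u_j=0\ \text{ and }\ (p+Mu)_j\ge0\ \ (j\notin\alpha).$$
The solution set of the mixed problem with constant vector $p$ is the union of these polyhedra. We need three standard facts.

* The set of $p$ with $P_\alpha(p)\ne\emptyset$ is polyhedral, hence closed.
* If $u\in P_\alpha(p)$ and $P_\alpha(p')\neq\emptyset$, then $\operatorname{dist}(u,P_\alpha(p'))=O(\|p-p'\|)$, by Hoffman's bound (Ref. 11).
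* If $u\in P_\alpha(p)$, then $-p^Tu=u^TMu=p_\alpha^T(M_{\alpha\alpha})^+p_\alpha$, where $+$ denotes the pseudoinverse.

The last fact shows that $f$ takes only finitely many values on the solution set. Let $\Phi$ be the set of these values. Parts (i) and (iii) of the next lemma adapt the argument of Ref. 3.

**Lemma 2.1.** Assume (4), and put $\sigma_k=\|\Delta^k\|^2+(w^k)^Tx^k+\rho^{2k}$. There are $\kappa,c,\varepsilon>0$ such that, with $f_k=f(x^k)+\kappa\rho^{2k}$:

(i) $f_k-f_{k+1}\ge c\sigma_k$;

(ii) $|(x^k)^TMx^k|=O(1+\sigma_k)$;

(iii) if $\sigma_k\le\varepsilon$, then $\Phi\neq\emptyset$ and $\operatorname{dist}(f_k,\Phi)=O(\sigma_k)$.

*Proof.* We omit the superscript $k$. Since $\Delta=(I-E)(u-x)$, complementarity gives $-w^T\Delta=w^T(I-E)x\ge0$. Hence
$$f(x)-f(x+\Delta)=\tfrac12\Delta^TS\Delta+w^T(I-E)x+e^T\Delta . \tag{5}$$
Young's inequality for the last term gives (i) when $\kappa$ is large.

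Write $w=q+r+Mu$. Then $\|r\|^2+\|x-u\|^2=O(\sigma_k)$, and $u\in P_\alpha(q+r)$ for $\alpha=\{j:w_j=0\}$. As $w^Tu=0$,
$$f(x)-f(u)=(w-r)^T(x-u)+O(\sigma_k)=O(\sigma_k).$$
It follows that $x^TMx-u^TMu=O(1+\sigma_k)$. Also $u^TMu=O(\|q+r\|^2)$, which proves (ii).

If $\sigma_k$ is small, closedness gives $P_\alpha(q)\ne\emptyset$. Choose $\bar x\in P_\alpha(q)$ with $\|u-\bar x\|=O(\|r\|)$. Since $(q+M\bar x)^T(u-\bar x)=0$, we have $f(u)-f(\bar x)=O(\sigma_k)$. This proves (iii). ∎

*Proof of Theorem 2.1, for sequences satisfying (4).* The alternatives exclude one another. Suppose first that $f_k$ decreases to a finite limit $f_\infty$. Then $\sigma_k\to0$ and $f_\infty\in\Phi$. Since $\Phi$ is finite, Lemma 2.1 gives
$$f_k-f_\infty=O(\sigma_k)=O(f_k-f_{k+1})$$
for large $k$. Thus $f_k$, $\sigma_k$ and $x^k$ converge geometrically. Passing to the limit in (4) gives (I).

Suppose now that $f_k\to-\infty$. By (iii), $\sigma_k>\varepsilon$ for all large $k$, so $f_k\le-c\varepsilon k+O(1)$. Put
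$$h_k=f_k-q^Tx^k=\tfrac12(x^k)^TMx^k+\kappa\rho^{2k}.$$
By (i), Young's inequality and (ii), there are positive constants $c_1,c_2,c_3$ with
$$h_k-h_{k+1}\ \ge\ c\sigma_k+q^T\Delta^k\ \ge\ \tfrac c2\sigma_k-c_1\ \ge\ c_2|h_k|-c_3 . \tag{6}$$
If $h_k\le-2c_3/c_2$ for some $k$, then $h_{k+1}\le(1+c_2/2)h_k$ from that index on, and (III) holds.

Otherwise $h_k$ is bounded below. It is also bounded above, because it increases by at most $c_3$ in one step and does not increase when $h_k\ge c_3/c_2$. By (6), $\sigma_k$ is bounded. Hence so are $\Delta^k$ and the vectors $r$ in the proof of Lemma 2.1. Since $0\in P_\alpha(0)$, Hoffman's bound shows that $\operatorname{dist}(x^k,Z)$ is bounded. Finally $q^Tx^k=f_k-h_k$, and (II) follows. ∎

We return to ordinary runs. The next lemma is used in each of the main proofs.

**Lemma 2.2.** For a drifting run there are constants $R$ and $K$ with the following property. Let $\alpha\subseteq\beta$, and suppose that for $k_0\le k<k_1$,
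$$x^k_j\ge R\quad(j\in\alpha),\qquad (Mx^k)_j\ge R\quad(j\notin\beta).$$
Then, for these $k$, we have $w^k_\alpha=0$ and $x^k_j\le RE_{jj}^{\,k-k_0}$ for $j\notin\beta$. Moreover,
$$\bigl|v^T[B(x^{k_1}-x^{k_0})+(k_1-k_0)q]\bigr|\le K\|v\|\qquad\text{for all }v\in W(\alpha,\beta). \tag{7}$$

*Proof.* Since the steps are bounded, we can choose $R$ larger than all the numbers $|u_j^k-x_j^k|$ and $|w_j^k-(Mx^k)_j|$. For $j\in\alpha$ we get $u_j^k>0$, so $w_j^k=0$. For $j\notin\beta$ we get $w_j^k>0$, so $u_j^k=0$. This implies $x_j^k<R$ and $x_j^{k+1}=E_{jj}x_j^k$.

For $v\in W(\alpha,\beta)$,
$$0=v^Tw^k=v^T(q+B\Delta^k)+(Mv)^Tx^k .$$
The last term involves only indices outside $\beta$. Summing over $k$ gives (7). ∎

*Proof of Theorem 2.2.* Clearly (c) implies (b), and (b) implies (a) because $\|x^k\|$ is of exact order $k$.

Assume that $x^k/\|x^k\|\to z$. Then $z\in Z$, and Lemma 2.2 applies from some index on with $\alpha=\alpha(z)$ and $\beta=\beta(z)$. Taking $v=z$ gives $z^TBx^k=-kq^Tz+O(1)$. By (2), $z^TBz>0$. Hence $x^k/k$ converges to a positive multiple $d$ of $z$.

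Put $y^k=(x^k-kd)_\beta$. Since $(Md)_\beta=0$,
$$w^k_\beta=(q+Bd)_\beta+e^k+M_{\beta\beta}y^k+B_{\beta\beta}(y^{k+1}-y^k).$$
Here $e^k$ collects the terms involving coordinates outside $\beta$, and it tends to zero geometrically. For large $k$, the sequence $y^k$ satisfies (4) with these reduced data and $J=\beta\setminus\alpha$. The matrix $S_{\beta\beta}$ is positive definite, so the general form of Theorem 2.1 applies. Since $y^k=o(k)$, only alternative (I) is possible. This gives (c) and (3). ∎

*Remark.* The semi-definite case behaves as the convex theory suggests. If $M$ is positive semi-definite, then $Z=\{z\ge0:Mz=0\}$ is convex and $B$ is positive definite. So there is $d\in Z$ such that $\tilde q=q+Bd$ is nonnegative on $Z$ and $\tilde q^Td=0$. By (1), $\tilde f(x)=\tilde q^Tx+\frac12x^TMx$ is bounded below on the orthant. It is also invariant under translation by $d$. Since $(w^k)^T(\Delta^k-d)\le0$, the computation in (5) gives
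$$\tilde f(x^k)-\tilde f(x^{k+1})\ge\tfrac12(\Delta^k-d)^TS(\Delta^k-d).$$
Thus $\Delta^k\to d$. A drifting run without a limiting direction therefore requires an indefinite matrix.

## 3. SPLITTINGS OF SMALL ANGLE

Partition $Z\setminus\{0\}$ into *cells* according to the pair $(\alpha(z),\beta(z))$. Each cell is a relatively open convex cone in the corresponding subspace $W(\alpha,\beta)$. Let $m(M)$ be the number of cells of dimension at least two.

Obviously $m(M)\le3^n$. If $M$ is copositive, then $m(M)\le2^n$, because $\alpha(z)$ determines $\beta(z)$. Indeed, if $z,z'\in Z$ have the same support, then $z-tz'$ is a nonnegative zero of the quadratic form for small $t>0$. Hence $M(z-tz')\ge0$ and $\beta(z)\subseteq\beta(z')$, and the roles of $z,z'$ can be exchanged.

The *angle* of the splitting is
$$\theta(S)=\max\{|\arg\zeta^*S\zeta|:\ \zeta\in\mathbb C^n,\ \zeta\ne0\}\in[0,\pi/2).$$
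It is zero exactly when $B$ is symmetric.

**Theorem 3.1.** Let $M$ be symmetric and let $(B,C)$ be a regular Q-splitting with
$$m(M)\,\theta(S)<\pi .$$
Then, for every $q$ and $E$, every drifting run follows a half-line. In particular, this holds whenever $B$ is symmetric.

The proof rescales the run, as is done for fluid limits of queueing networks (Ref. 12). In the limit, the direction moves toward one of finitely many targets, and the angle condition supplies a Lyapunov function for this motion. The function comes from the next lemma. It combines the connection between angles and cyclic monotonicity, which goes back to Asplund (Ref. 13), with Rockafellar's construction of a convex potential (Ref. 14, Theorem 24.8).

**Lemma 3.1.** Let $m\ge2$, $m\theta(S)<\pi$ and $y_1,\dots,y_m\in R^n$. There are a convex function $V:R^n\to R$ and $\varepsilon>0$ such that
$$V(y)\ge V(y_l)+(y-y_l)^TSy_l+\tfrac\varepsilon2\|y-y_l\|^2\qquad\text{for all }y\text{ and }l .$$

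*Proof.* Choose $\varepsilon>0$ so that $T=S-\varepsilon I$ is positive definite with angle at most $\pi/m$. Consider real vectors $v_1,\dots,v_r$ and $v_{r+1}=v_1$, where $r\le m$. Expand $v_l=\sum_\lambda\lambda^l\hat v_\lambda$ over the $r$-th roots of unity. Then
$$\sum_{l=1}^r(v_l-v_{l+1})^TTv_l=r\sum_\lambda(1-\bar\lambda)\,\hat v_\lambda^*T\hat v_\lambda .$$
For $\lambda\ne1$ we have $|\arg(1-\bar\lambda)|\le\pi/2-\pi/r$. Every term on the right thus has nonnegative real part, and the sum is nonnegative.

Give the arc $l\to j$ of the complete directed graph on $\{1,\dots,m\}$ the weight $(y_j-y_l)^TTy_l$. We have shown that no simple cycle has positive weight. Therefore the largest weight $c_j$ of a walk ending at $j$ is finite, and $c_j\ge c_l+(y_j-y_l)^TTy_l$. The function
$$V(y)=\max_l\,[c_l+(y-y_l)^TTy_l]+\tfrac\varepsilon2\|y\|^2$$
has the required property. ∎

*Proof of Theorem 3.1.* Let $F$ be a cell, with linear span $W$. By (2), there is a unique $d_F\in W$ such that
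$$v^T(q+Bd_F)=0\qquad\text{for all }v\in W .$$
If $q$ is not orthogonal to $W$, then $-q^Td_F=d_F^TBd_F>0$, and we put $y_F=d_F/(-q^Td_F)$. Let $\Gamma$ be the finite set of these vectors.

Apply Lemma 3.1, with $m=\max(m(M),2)$, to a list containing the $y_F$ of all cells of dimension at least two. If $y\in W$ and $q^Ty=-1$, then $(y-y_F)^TSy_F=0$ by (2) and the definition of $d_F$. Consequently
$$V(y)\ge V(y_F)+\tfrac\varepsilon2\|y-y_F\|^2\qquad(y\in W,\ q^Ty=-1). \tag{8}$$
This inequality also holds for one-dimensional cells, since then $y=y_F$.

Now take a drifting run and any sequence of integers $k_\nu\to\infty$. The steps are bounded. So, along a subsequence, $x^{\lfloor k_\nu t\rfloor}/k_\nu$ converges locally uniformly in $t>0$ to a Lipschitz function $X(t)$. We have $X(t)\in Z$ and $q^TX(t)\le-ct$.

Suppose that $X$ is differentiable at $t$. Let $F$ be the cell containing $X(t)$, with index sets $\alpha,\beta$. The nonnegative functions $X_j$ for $j\notin\alpha$, and $(MX)_j$ for $j\in\beta$, vanish at $t$. Their derivatives therefore vanish there, so $X'(t)\in W(\alpha,\beta)$. The functions $X_j$ for $j\in\alpha$, and $(MX)_j$ for $j\notin\beta$, are bounded away from zero near $t$. Thus Lemma 2.2 applies on the corresponding ranges of $k$. Dividing (7) by $k_\nu$, passing to the limit and differentiating gives $v^T(q+BX'(t))=0$ for all $v\in W(\alpha,\beta)$. Hence $X'(t)=d_F$.

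Put $Y=X/(-q^TX)$. Since $q^TX(t)<0$, the vector $y_F$ is defined, and
$$Y'(t)=\lambda(t)\,(y_F-Y(t)),\qquad \lambda(t)=\frac{q^Td_F}{q^TX(t)}>0 .$$
The function $V(Y(t))$ is locally Lipschitz. By convexity and (8), for almost every $t$,
$$\frac d{dt}V(Y(t))\le\lambda(t)\,[V(y_F)-V(Y(t))]\le-\tfrac\varepsilon2\lambda(t)\|Y(t)-y_F\|^2 .$$
So $V(Y(t))$ is nonincreasing. If it is constant on an interval, then $Y(t)\in\Gamma$ almost everywhere on that interval, and hence everywhere on it by continuity.

We transfer this conclusion to the vectors $y^k=x^k/(-q^Tx^k)$, defined for large $k$. They are bounded and satisfy $\|y^{k+1}-y^k\|=O(1/k)$. Thus $|V(y^{k+1})-V(y^k)|=O(1/k)$.

Suppose that $V(y^k)$ does not converge. Choose $\gamma<\gamma'$ strictly between its lower and upper limits, with $\gamma\notin V(\Gamma)$. There are $k_\nu<l_\nu$ tending to infinity such that
$$V(y^{k_\nu})\le\gamma<V(y^k)\quad(k_\nu<k\le l_\nu),\qquad V(y^{l_\nu})\ge\gamma' .$$
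The bound on the increments gives $l_\nu\ge(1+\eta)k_\nu$ for some $\eta>0$. A limit $Y$ formed with these $k_\nu$ satisfies $V(Y(1))=\gamma$ and $V(Y(t))\ge\gamma$ on $[1,1+\eta]$. It follows that $V(Y(t))$ is constant there, so $\gamma\in V(\Gamma)$. This is a contradiction.

Therefore $V(y^k)$ converges, and $V(Y(t))$ is constant for every limit $Y$. Every accumulation point of $y^k$ has the form $Y(1)$, and so belongs to $\Gamma$. The accumulation points of a bounded sequence whose increments tend to zero form a connected set. Since $\Gamma$ is finite, $y^k$ converges. Theorem 2.2 completes the proof. ∎

## 4. THE POLYGONAL CASE

We call a symmetric copositive matrix $M$ *polygonal of length* $m\ge4$ if there are nonzero vectors $z_l$, indexed modulo $m$, with the following two properties.

(P1) $Z$ is the union of the cones $Z_l=\{az_l+bz_{l+1}:a,b\ge0\}$, and $z_l^TMz_j>0$ whenever $j\notin\{l-1,l,l+1\}$.

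(P2) For each $l$, exactly two indices $j$ satisfy $(z_l)_j=(Mz_l)_j=0$.

Put $\Pi=\{z\in Z:\|z\|=1\}$, and
$$p_l=-q^Tz_l,\qquad g_{lj}=z_l^TBz_j .$$
We say that a divergent run *spirals* if every point of $\Pi$ is an accumulation point of $x^k/\|x^k\|$.

**Theorem 4.1.** Let $M$ be polygonal and let $(B,C)$ be a regular Q-splitting. For any $q$ and $E$, the following statements are equivalent.

(d) Some divergent run does not follow a half-line.

(e) Divergent runs exist, and all of them spiral.

(f) All $p_l$ are positive, and one of the following systems holds:
$$g_{l,l+1}\,p_{l+1}>g_{l+1,l+1}\,p_l\quad\text{for all }l, \tag{9a}$$
$$g_{l+1,l}\,p_l>g_{ll}\,p_{l+1}\quad\text{for all }l. \tag{9b}$$

Reversing the numbering of the $z_l$ exchanges (9a) and (9b). Before the proof, we record the geometry of $Z$. Write $\alpha_l=\alpha(z_l)$, $\beta_l=\beta(z_l)$ and $\gamma_l=\alpha_l\cup\alpha_{l+1}$.

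**Lemma 4.1.** Let $M$ be polygonal.

(i) We have $\beta_l\setminus\alpha_l=\{j^-,j^+\}$, where $\alpha_{l\pm1}\setminus\alpha_l=\{j^\pm\}$. Within $\beta_l$, the vector $Mz_{l\pm1}$ is positive at $j^\mp$ and zero elsewhere.

(ii) If $z=az_l+bz_{l+1}$ with $a,b>0$, then $\alpha(z)=\beta(z)=\gamma_l$. Consequently $m(M)\le m$.

(iii) The vectors $z_l,z_{l+1}$ are linearly independent. There is $c>0$ such that
$$\operatorname{dist}(az_l+bz_{l+1},Z_j)\ge c\min(a,b)\qquad(a,b\ge0,\ j\ne l).$$
Thus $\Pi$ is a simple closed curve made of the $m$ edges $\Pi\cap Z_l$.

*Proof.* Adjacent generators satisfy $z_l^TMz_{l+1}=0$, so $\alpha_{l\pm1}\subseteq\beta_l$ and $\alpha_l\subseteq\beta_{l\pm1}$. Since $z_{l-1}^TMz_{l+1}>0$, the vector $Mz_{l+1}$ is positive at some $j^-\in\alpha_{l-1}$. This index lies outside $\alpha_l\cup\alpha_{l+1}$. Define $j^+$ symmetrically. The two indices are distinct, and (P2) gives (i).

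It follows that $\beta_l\cap\beta_{l+1}=\gamma_l$. Each of the $m$ open cones therefore lies in a single cell, and every cell of dimension at least two contains one of them. This gives (ii).

Independence follows from $z_{l-1}^TMz_l=0<z_{l-1}^TMz_{l+1}$. For $j\neq l$, one of the generators $z$ of $Z_j$ has index outside $\{l,l+1\}$. The functional $x\mapsto z^TMx$ vanishes on $Z_j$. It is nonnegative at both $z_l,z_{l+1}$ and positive at one of them at least. This gives (iii). ∎

*Proof of Theorem 4.1.* By (2), the matrix of the system
$$\begin{pmatrix}g_{ll}&g_{l,l+1}\\ g_{l+1,l}&g_{l+1,l+1}\end{pmatrix}\begin{pmatrix}s_l\\t_l\end{pmatrix}=\begin{pmatrix}p_l\\p_{l+1}\end{pmatrix}$$
is positive definite. Its determinant $\delta_l$ is positive, and the solution satisfies
$$\delta_ls_l=g_{l+1,l+1}p_l-g_{l,l+1}p_{l+1},\qquad \delta_lt_l=g_{ll}p_{l+1}-g_{l+1,l}p_l . \tag{10}$$
Thus (9a) says that every $s_l$ is negative, and (9b) that every $t_l$ is negative.

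(d) ⇒ (f). Take a divergent run which does not follow a half-line. We show that it spirals and that (f) holds.

The run drifts, so $x^k=\zeta^k+O(1)$ with $\zeta^k\in Z$. Call $k$ *deep in* $Z_l$ if $\zeta^k=a_kz_l+b_kz_{l+1}$ with $\min(a_k,b_k)\ge R'$. By Lemma 4.1, we can fix $R'$ so large that at every such index two things hold. First, $\zeta^{k\pm1}\in Z_l$. Second, the inequalities assumed in Lemma 2.2 hold with $\alpha=\beta=\gamma_l$.

Call a maximal interval of indices deep in $Z_l$ a *passage*. Taking $v=z_l$ and $v=z_{l+1}$ in (7), we obtain, for $k_0<k_1$ in one passage,
$$(a_{k_1},b_{k_1})=(a_{k_0},b_{k_0})+(k_1-k_0)(s_l,t_l)+O(1). \tag{11}$$
The error is bounded uniformly over all passages. An infinite passage would give a limiting direction, so every passage is finite. At the ends of the passages, $\min(a_k,b_k)$ is uniformly bounded.

Let $\Lambda\subseteq\Pi$ be the set of accumulation points of $x^k/\|x^k\|$. It is connected and is not a point, so it meets the interior of an edge. Let $l$ be the index of any such edge. Then $\min(a_k,b_k)$ takes arbitrarily large values within passages through $Z_l$. By (11), it could not come down again if $s_l,t_l\ge0$, and it could not go up if $s_l,t_l\le0$. Hence $s_lt_l<0$. After reversing the numbering if necessary, assume $s_l<0<t_l$.

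Consider the middle third of this edge, defined by $1/3\le b/(a+b)\le2/3$. A passage on which $\min(a_k,b_k)$ becomes sufficiently large begins with $b_k=O(1)$ and ends with $a_k=O(1)$. So $\zeta^k/\|\zeta^k\|$ crosses the middle third infinitely often in the forward sense, from $z_l$ toward $z_{l+1}$. On the other hand, (11) gives $a_{k_1}\le a_{k_0}+O(1)$ and $b_{k_1}\ge b_{k_0}-O(1)$, while $\|\zeta^k\|\to\infty$. There are therefore only finitely many backward crossings.

The increments of $\zeta^k/\|\zeta^k\|$ tend to zero. On the closed curve $\Pi$, two forward crossings with no intervening backward crossing require a complete forward turn. Thus the sequence winds around $\Pi$ infinitely often, and $\Lambda=\Pi$.

The argument above now applies to every edge. Each is crossed forward infinitely often, so $s_l<0<t_l$ for all $l$. Finally, $p_l>0$ because $q^Tz<0$ on $\Lambda$. This proves (f).

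(f) ⇒ (e). We may assume (9a). Since $p_ls_l+p_{l+1}t_l>0$ by positive definiteness, we have $s_l<0<t_l$ for all $l$.

The function $f$ is unbounded below along each $z_l$, and it is nonincreasing along runs by (5). Any $x^0$ for which $f(x^0)$ is smaller than every element of $\Phi$ therefore starts a divergent run. By the first part of the proof, it remains to show that no divergent run follows a half-line.

Suppose that one does, and let $\hat x,d,\hat w$ satisfy (3). For every vector $z$,
$$z^T\hat w=z^T(q+Bd)+(Mz)^T\hat x . \tag{12}$$
If $d$ is in the relative interior of $Z_l$, then (3), (12) and Lemma 4.1(ii) give $z^T(q+Bd)=0$ for $z=z_l,z_{l+1}$. Hence $d=s_lz_l+t_lz_{l+1}$, which contradicts $s_l<0$.

So $d$ is a positive multiple of some $z_l$. Taking $z=z_l$ in (12) gives $d=(p_l/g_{ll})z_l$. By (10),
$$z_{l+1}^T(q+Bd)=-\frac{\delta_lt_l}{g_{ll}}<0,\qquad z_{l-1}^T(q+Bd)=-\frac{\delta_{l-1}s_{l-1}}{g_{ll}}>0 .$$
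By (3) and Lemma 4.1(i), equation (12) with $z=z_{l\pm1}$ reads
$$(z_{l\pm1})_{j^\pm}\,\hat w_{j^\pm}=z_{l\pm1}^T(q+Bd)+(Mz_{l\pm1})_{j^\mp}\,\hat x_{j^\mp}.$$
The upper signs force $\hat x_{j^-}>0$, and the lower signs force $\hat w_{j^-}>0$. This contradicts (3).

(e) ⇒ (d). This is immediate. ∎

## 5. ON THE SHARPNESS OF THE ANGLE CONDITION

**Theorem 5.1.** Let $m\ge4$ and $\pi/m<\theta<\pi/2$. There are a copositive matrix $M$ with $m(M)\le m$, a vector $q$, and a regular Q-splitting of angle at most $\theta$, for which divergent runs exist and all of them spiral. This holds for every $E$. The order of $M$ can be taken to be $m$, or $2r$ if $m=2^r$.

Thus the constant in Theorem 3.1 cannot be increased. In terms of the order $n$ alone, an angle less than $\pi2^{-n}$ guarantees a half-line for every divergent run on a copositive matrix. For even $n\ge4$, no bound greater than $\pi2^{-n/2}$ does so.

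The second construction in the next lemma uses the folding device of Ben-Tal and Nemirovski (Ref. 15), with complementarity enforcing the absolute values exactly.

**Lemma 5.1.** For each $m\ge4$ there are a polygonal matrix $M$ of length $m$, a vector $q$, and a real-linear map $\xi:R^n\to\mathbb C$ such that
$$q^Tz_l=-1,\qquad \xi(z_l)=\exp(2\pi il/m)\qquad\text{for all }l .$$
One can take $n=m$, or $n=2r$ if $m=2^r$.

*Proof.* For $n=m$, let $M_{lj}=0$ if $j-l\equiv0,\pm1\pmod m$, and $M_{lj}=1$ otherwise. Let $z_l$ be the unit coordinate vectors. Properties (P1) and (P2) are immediate, and $q$ and $\xi$ can be prescribed on this basis.

Now let $m=2^r$. Name the coordinates $x_j^+,x_j^-$ for $0\le j<r$. Define real-linear maps
$$\xi_0(x)=-(x_1^+-x_1^-)+i(x_0^+-x_0^-),$$
$$\xi_{j+1}(x)=\exp(-i\pi/2^{j+1})\,\bigl[\operatorname{Re}\xi_j(x)+i(x_j^++x_j^-)\bigr],$$
and the copositive form
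$$x^TMx=\sum_{j=0}^{r-1}\Bigl[(\operatorname{Im}\xi_j(x)-x_j^++x_j^-)^2+2x_j^+x_j^-\Bigr].$$
A vector $x\ge0$ lies in $Z$ exactly when, for each $j$, the numbers $x_j^\pm$ are the positive and negative parts of $\operatorname{Im}\xi_j(x)$. In that case
$$\xi_{j+1}=\exp(-i\pi/2^{j+1})\,(\operatorname{Re}\xi_j+i|\operatorname{Im}\xi_j|). \tag{13}$$
Thus $x\in Z$ is determined by $\xi_0(x)$. Conversely, any complex number $\xi_0$ generates a point of $Z$ through (13). The identity $\operatorname{Im}\xi_1=-\operatorname{Re}\xi_0$ ensures consistency with the definition of $\xi_0(x)$. Hence $\xi=\xi_0$ maps $Z$ bijectively onto $\mathbb C$.

The recursion (13) preserves moduli. It transforms arguments by
$$\varphi_{j+1}=|\varphi_j|-\pi/2^{j+1},\qquad |\varphi_j|\le\pi/2^j .$$
By induction on $j\ge1$, prescribing weak signs for $\operatorname{Im}\xi_0,\dots,\operatorname{Im}\xi_{j-1}$ defines a closed sector of angle $2\pi/2^j$. On it, $\xi_j$ is a linear isometry onto $\{|\arg|\le\pi/2^j\}$, and the next sign bisects it. The $2^r$ sign patterns therefore define the $m$ sectors between consecutive $m$-th roots of unity. On each of them, $x$ is linear in $\xi_0$.

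Let $z_l\in Z$ correspond to $\exp(2\pi il/m)$. Then $Z$ is the union of the cones $Z_l$. For $z\in Z$ the squares vanish, so $(Mz)_j^\pm=z_j^\mp$. Consequently, two points $z,z'$ of $Z$ satisfy $z^TMz'=0$ exactly when they share a weak sign pattern, that is, a closed sector. This proves (P1).

At $z_l$, some $\operatorname{Im}\xi_j$ with $j<r$ vanishes. After the first such $j$, we have $|\varphi_{j'}|=\pi/2^{j'}$ for all $j'>j$. So exactly one pair $x_j^\pm$ vanishes, which proves (P2). Also $\operatorname{Re}\xi_r(z_l)=\cos(\pi/m)$, and we may take $q^Tx=-\operatorname{Re}\xi_r(x)/\cos(\pi/m)$. ∎

*Proof of Theorem 5.1.* Take $M,q,\xi$ from Lemma 5.1. For $N,\varepsilon>0$, define $S$ by
$$x^TSy=N\Bigl[\operatorname{Re}\bigl(\exp(-i\theta)\,\overline{\xi(x)}\,\xi(y)\bigr)+\varepsilon\,x^Ty\Bigr].$$
The first term is the pullback of a plane rotation through the angle $\theta$. Hence $S$ is positive definite and $\theta(S)\le\theta$.

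Put $B=(M+S)/2$ and $C=(M-S)/2$. By (2),
$$\frac2N\,(g_{l,l+1}-g_{l+1,l+1})=\cos(2\pi/m-\theta)-\cos\theta+O(\varepsilon)=2\sin(\pi/m)\sin(\theta-\pi/m)+O(\varepsilon).$$
Choose $\varepsilon$ so small that this is positive for all $l$. Then choose $N$ so large that $B$ is positive definite, and hence a Q-matrix. Since all $p_l=1$, condition (9a) holds, and Theorem 4.1 applies. ∎

## 6. APPLICATIONS TO THE POINT SOR METHOD

Write $M=L+D+L^T$, where $L$ is strictly lower triangular and $D$ is diagonal with positive diagonal entries. For $0<\omega<2$, the point SOR splitting has
$$B=L+D/\omega,\qquad S=\mu D+L-L^T,\qquad \mu=2/\omega-1>0 .$$
It is a regular Q-splitting, and $\tan\theta(S)=\chi/\mu$, where $\chi=\|D^{-1/2}(L-L^T)D^{-1/2}\|$. Theorem 3.1 therefore shows that sufficient underrelaxation always restores a direction to drifting runs.

**Corollary 6.1.** Let $M$ be symmetric with positive diagonal. Every drifting SOR run follows a half-line if $m(M)\le2$, or if $m(M)\ge3$ and
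$$\omega<\frac{2}{1+\chi\cot(\pi/m(M))}.$$

For a classical matrix, Theorem 4.1 gives the exact threshold. Horn's matrix (see Ref. 16) is
$$H=\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}.$$

**Corollary 6.2.** Apply the point SOR method, in the natural order and with any $E$, to LCP$(q,H)$. Put $p_l=-q_l-q_{l+1}$, with indices modulo 5. If
$$p_l>0\quad\text{and}\quad p_{l+1}>(2-\omega)p_l\qquad\text{for all }l, \tag{14}$$
then divergent runs exist and all of them spiral. Otherwise every run converges or follows a half-line. In particular, spiraling occurs for some $q$ if and only if $\omega>1$.

*Proof.* We have
$$x^THx=(x_1-x_2+x_3-x_4+x_5)^2+4x_2x_5+4x_1(x_4-x_5).$$
By cyclic symmetry, we may assume that $x_5$ is the smallest entry of $x\ge0$. All three terms are then nonnegative. They vanish exactly when $x_5=0$, $x_1x_4=0$ and $x_1+x_3=x_2+x_4$. So $H$ is copositive and $Z$ is the union of the cones $Z_l$, where $z_l=e_l+e_{l+1}$ and the $e_l$ are the coordinate vectors. Since $Hz_l=2e_{l+3}$, the matrix is polygonal of length 5.

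Direct calculation gives, for all $l$,
$$g_{ll}=2/\omega-1,\qquad g_{l,l+1}=1/\omega,\qquad g_{l+1,l}=1/\omega-1 .$$
For positive $p_l$, system (9b) would imply $p_l>p_{l+1}$ around the whole cycle, which is impossible. System (9a) gives (14). Multiplying the inequalities in (14) shows that they require $\omega>1$. For $\omega>1$, they hold when all $p_l$ are equal and positive. ∎

*Remark.* Let $q=-(1,1,1,1,1)^T$ and $\omega>1$. Every solution satisfies $2x_{l+3}=z_l^THx\ge2$, so it is positive and equality holds. The only solution is thus $(1,1,1,1,1)^T$, and every run with $f(x^0)<-5/2$ spirals.

For $\omega=3/2$, the velocity in (11) is $(s_l,t_l)=(-2,4)$. A passage which begins near $az_l$ ends near $2az_{l+1}$, so the size of the iterate asymptotically doubles along each edge. With $E=0$, the run starting at the origin spirals: its first iterate has third coordinate $39/8$, and (5) gives $f(x^1)<-5/2$.

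On other matrices, overrelaxation is not needed.

**Theorem 6.1.** For every $\omega\in(0,2)$, there are a copositive matrix $M$ with positive diagonal and a vector $q$ such that divergent point SOR runs exist and all of them spiral. For the Gauss–Seidel method, $M$ can be taken of order 9.

*Proof.* Choose $m\ge4$ with $\cot(\pi/m)>\mu$. For $\omega=1$, one can take $m=5$. Let $M_0$ be the matrix of order $m$ from Lemma 5.1. In $R^4$, put
$$v=(1,-1,1,-1)^T,\quad o=(2,2,2,2)^T,\quad c=(1,0,-1,0)^T,\quad c'=(0,1,0,-1)^T,$$
$$\eta_l=o+c\cos(2\pi l/m)+c'\sin(2\pi l/m).$$
The vectors $\eta_l$ are positive and orthogonal to $v$. Let $T$ be the matrix having them as columns. For $\varepsilon>0$, let $M$ be the matrix of the form
$$(v^Ty)^2+\varepsilon\bigl(\|y-Tx\|^2+x^TM_0x\bigr),\qquad (y,x)\in R^4\times R^m .$$
It is copositive and has positive diagonal. Its nonnegative zeros are the pairs $(Tx,x)$ in which $x$ is a nonnegative zero of $M_0$. For $z_l=(\eta_l,e_l)$, we have $Mz_l=(0,\varepsilon M_0e_l)$. Thus $M$ is polygonal. Let $q$ have entries $0$ on $y$ and $-1$ on $x$, so that all $p_l=1$.

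Let $B_0$ be the $4\times4$ SOR matrix belonging to $vv^T$. As $\varepsilon\to0$, we have $g_{lj}\to\eta_l^TB_0\eta_j$. A calculation gives
$$c^TB_0c=c'^TB_0c'=\mu,\qquad c^TB_0c'=1,\qquad c'^TB_0c=-1,$$
and all four mixed products of $o$ with $c$ or $c'$ vanish. Consequently
$$g_{l,l+1}-g_{l+1,l+1}\ \longrightarrow\ \sin(2\pi/m)-\mu\,[1-\cos(2\pi/m)] .$$
The limit is positive because $\cot(\pi/m)>\mu$. For small $\varepsilon$, condition (9a) holds, and Theorem 4.1 completes the proof. ∎

We do not know the least order of a copositive matrix on which a divergent Gauss–Seidel run can fail to have a direction. It also remains open where, between $\pi2^{-n}$ and $\pi2^{-n/2}$, the critical angle for copositive matrices of even order $n$ lies.
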